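# On the Uncomputability of Optimal Verifier Networks: Short Cycles, Converse Bounds, and Architecture Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A verifier network certifies binary subclaims by combining the reports of unreliable agents with the verdicts of a Boolean verifier. The task dictates the verifier, and the designer chooses which subclaims enter each call. Density evolution evaluates such designs when the network is locally tree-like. We ask for the best design among all finite networks, and prove that its performance cannot be computed or even roughly approximated.

In our model the subclaims are independent fair bits and each report is erased with probability $\epsilon$. The budget is $\alpha$ calls per subclaim to a single verifier $f$, whose inputs may repeat. Fix any integer $C\ge2$. No algorithm that receives $(f,\alpha,\epsilon)$ can separate the following two cases. In the first, some network within budget leaves an expected fraction at most $\epsilon^C$ unresolved after one exchange of logical forcing. In the second, every network with $C$ times the budget has bit error at least $\epsilon^{1+1/C}$ under every decoder. The same separation holds, with a local voting rule, when agents are wrong instead of silent. With two roles and degree caps, the gap widens to nearly complete certification versus nearly random guessing.

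It follows that no computable converse is approximately tight on all instances, and that the size of a good network has no computable bound. The hard instances have large arity and small $\epsilon$. The proof reduces from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky, and Vidick. Its main step shows that any cheap and reliable wiring of our verifier contains a finite group action that nearly passes a given test.

## I. Introduction

Aghazadeh and Pishro-Nik [1] model a team of AI agents as a sparse graph. Some agents report on individual subclaims, and others run Boolean verifiers on small groups of subclaims. A sound rule, logical forcing, fills in missing reports. Their analysis follows the theory of low-density parity-check codes [2], with one difference that they stress. A code designer chooses the checks, whereas the designer of an agent network receives them from the task and chooses only the wiring.

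The basic quantity is therefore the best reliability that a given verifier can deliver at a given cost. In [1] this quantity is optimized over families of random, locally tree-like ensembles. Short cycles appear there as a cause of error floors. An analysis that accounts for cycles is left to future work, as are stronger information-theoretic converses.

One might hope that these extensions would end in a formula, or at least an algorithm, for the optimum over all networks. We show that no such algorithm exists.

### A. A toy example: two calls that cover for each other

Let $f(s,a,b)$ return $a$ if $s=0$ and $b$ if $s=1$. On uniform inputs, flipping any one input changes the verdict with probability $1/2$.

In a tree-like network, a subclaim that enters $\Delta$ calls affects none of them with probability $2^{-\Delta}$. If its report is also erased, no decoder can do better than guess. Its error probability is at least $2^{-\Delta-1}\epsilon$.

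Now make the two calls $f(s,a,b)$ and $f(s,b,a)$. Their verdicts add up to $a\oplus b$, so flipping $a$ always changes one of them. With perfect verdicts and links, $a$ stays unresolved only if the reports on both $a$ and $s$ are erased. This has probability $\epsilon^2$.

Short cycles can thus coordinate nonlinear calls. We will construct verifiers for which cheap coordination is possible exactly when a given Turing machine halts.

### B. Main contributions

All results concern independent uniform subclaims and independent faults. The noise level and the budget are part of the input.

**C1. The optimum is uncomputable (Theorem 1).** With one role, one verifier, and unrestricted wiring, it is undecidable whether the error can be driven from $\epsilon$ to $\epsilon^C$, or must stay at least $\epsilon^{1+1/C}$ even at $C$ times the cost. This holds both for erasures and for wrong reports. On our instances, locally tree-like networks always satisfy the second bound.

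**C2. Limits on converses and design (Corollary 1).** Every algorithm that produces valid lower bounds misses the optimum by this gap on some instance. No computable function bounds the size of the smallest useful network.

**C3. A total gap with roles (Theorem 2).** With two roles and degree caps, the two cases can be residual at most $1/C$ and bit error at least $1/2-2/C$.

### C. Organization of the paper

Section II reviews earlier work, and Section III states the theorem from which we reduce. Section IV gives the model and the main theorem. Section V proves a combinatorial lemma, and Section VI constructs the verifier. Sections VII and VIII prove achievability and the converse. Section IX treats roles, Section X discusses limitations, and Section XI concludes. The Appendix contains a concentration argument.

## II. Related Work

### A. Sparse-graph codes and nonlinear checks

Density evolution reduces the design of a tree-like ensemble to the study of a recursion [2]. For spatially coupled recursions with a potential function, thresholds are described by that potential [3], [4]. Nonlinear checks have been used for compression [5] and for graceful degradation [6].

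The closest work is [1], from which we take the model and the forcing rule. Its converse fixes an ensemble and compares sound local decoders on it. Our lower bound ranges over both networks and decoders.

### B. Undecidability

The capacity of channels with finite memory is uncomputable [7], and the solvability of network coding problems is undecidable [8]. Csóka [9] proved an undecidability result for limits of bounded-degree graphs.

We rely on the refutation of the Aldous–Lyons conjecture [10], [11], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [12]. It shows that the best average of a local test over finite permutation actions cannot be approximated by an algorithm.

### C. What is new

The theorem of [10], [11] assumes that a solution is a tuple of permutations, and it guarantees only a small failure rate. A verifier network has no such prescribed form. Its degrees are unrestricted, its calls may overlap partially, and a designer with $C$ times the budget may waste most of them.

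Our contribution is to recover permutations from an arbitrary reliable network. The counting in Lemma 2 adapts the Morse–Hedlund argument that few patterns imply periodicity [13]. We also use additive secret sharing, the product construction of Elias [14], and a bit-flipping rule in the style of Gallager [15].

## III. Notation and Preliminaries

### A. Arrays

Write $[n]=\{1,\dots,n\}$. For $x\in\{0,1\}^n$, let $x^u$ be $x$ with bit $u$ flipped.

An *array* is a map $\tau:I\to[n]$ on a finite index set. It need not be injective. Its *value* is $x_\tau=(x_{\tau(p)})_{p\in I}$. For two arrays on the same index set, put

$$\operatorname{Diff}(\tau,\tau')=\bigcup_{p:\ \tau(p)\ne\tau'(p)}\{\tau(p),\tau'(p)\}.$$

Thus $u\notin\operatorname{Diff}(\tau,\tau')$ exactly when $u$ occupies the same positions in both arrays.

**Lemma 1.** Let $X$ be uniform on $\{0,1\}^n$, and fix $z,z'\in\{0,1\}^n$. Then

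$$\mathbb P\{(X\oplus z)_\tau=(X\oplus z')_{\tau'}\}\le2^{-|\operatorname{Diff}(\tau,\tau')|/2}.$$

*Proof.* Join $\tau(p)$ to $\tau'(p)$ whenever they differ. The resulting graph on $\operatorname{Diff}(\tau,\tau')$ has no isolated vertex, so a spanning forest has at least $|\operatorname{Diff}(\tau,\tau')|/2$ edges. Equality of the values prescribes $X_v\oplus X_{v'}$ on each forest edge $vv'$. These sums are independent fair bits. ∎

### B. Subgroup tests

Let $F$ be the free group on a finite nonempty set $S$, with identity $e$. Let $B_j$ be the set of elements of word length at most $j$. A *finite action* is a finite nonempty set $V$ with one permutation for each generator. We write it as a right action $v\mapsto v\cdot g$.

A *test* consists of $S$, a radius $r\ge1$, and a family $\mathcal A$ of subsets of $B_r$. A point $v$ *passes* if $\{h\in B_r:v\cdot h=v\}\in\mathcal A$.

**Theorem A (Bowen, Chapman, Lubotzky, and Vidick [10], [11]).** There is an algorithm that maps a Turing machine $\mathsf M$ to a test $(S,r,\mathcal A)$ and a rational $\lambda\in(0,1)$ with the following properties.

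- If $\mathsf M$ halts, there is a finite action in which every point passes.
- If $\mathsf M$ does not halt, at least a fraction $\lambda$ of the points fail in every finite action.

This combines the reduction from tailored games to subgroup tests in [10] with the main theorem of [11]. Those papers draw a challenge from a finite distribution. The form above follows by declaring that a point passes when its stabilizer passes every challenge in the support.

## IV. The Model and the Main Theorem

### A. Architectures and faults

An *instance* is a triple $(f,\alpha,\epsilon)$. Here $f:\{0,1\}^d\to\{0,1\}$ is given by its truth table, and $\alpha>0$ and $\epsilon\in(0,1/2)$ are rational.

An *architecture* has $n\ge1$ subclaims and $m$ *calls*, each an array $c:[d]\to[n]$. It is *within budget $\alpha$* if $m\le\alpha n$. The hidden vector $X$ is uniform on $\{0,1\}^n$, and call $c$ has verdict $f(X_c)$.

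A call with repeated inputs is regarded as a function of its distinct inputs. It is joined to each of them by two directed links. Equivalently, one may require distinct inputs and use the finite library of functions obtained from $f$ by identifying inputs.

Each subclaim has a report, which is faulty with probability $\epsilon$. Each verdict and each directed link is faulty with probability at most $\epsilon$, possibly zero. Faults are drawn once, independently of each other and of $X$. In the *erasure model* a fault erases the item. In the *flip model* it inverts the bit.

### B. Decoders

In one *exchange* of logical forcing, each subclaim sends its report to its calls. A call certifies an input if only one value of that input is compatible with the verdict and the other values received. The *residual* is the expected fraction of subclaims left with neither a report nor a delivered certificate. Later exchanges also forward values certified by other calls, as in [1].

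Let $P_{\rm opt}$ be the least expected fraction of wrong bits for an estimator that sees the architecture, all reports, and all *fault-free* verdicts. It is a lower bound on the bit error of every protocol, regardless of rounds, alphabets, or computation. It is also a lower bound on the residual of every sound protocol.

Call a subclaim $u$ *tree-like* if the calls containing it have no repeated inputs and any two of them share only $u$.

### C. Statement

**Theorem 1 (Uncomputability of the optimum).** Fix an integer $C\ge2$. There is an algorithm that maps a Turing machine $\mathsf M$ to an instance $(f,\alpha,\epsilon)$ with the following properties.

(a) If $\mathsf M$ halts, some architecture within budget $\alpha$ has residual at most $\epsilon^C$ after one exchange of logical forcing in the erasure model. In the flip model, a one-exchange rule on the same architecture has bit error at most $\epsilon^C$.

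(b) If $\mathsf M$ does not halt, every architecture within budget $C\alpha$ has $P_{\rm opt}\ge\epsilon^{1+1/C}$ in both models.

(c) Whether or not $\mathsf M$ halts, the bound in (b) holds for every architecture within budget $C\alpha$ in which at least three quarters of the subclaims are tree-like.

*In words.* Without any calls the error is of order $\epsilon$. In case (b), the calls barely change its exponent. In case (a), fewer calls and a local decoder multiply the exponent by at least $C$. By (c), that gain comes from short cycles.

Let $P^*(f,\alpha,\epsilon)$ be the infimum of the one-exchange residual over architectures within budget $\alpha$, with perfect verdicts and links. A *converse procedure* is an algorithm that, given an instance, lists rational lower bounds on $P^*$. It may run forever. A lower bound that holds for stronger decoders is in particular a lower bound on $P^*$.

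**Corollary 1.** Fix an integer $C\ge2$.

(i) No algorithm separates the instances satisfying the conclusion of (a) from those satisfying the conclusion of (b). In particular, $P^*$ is not computable.

(ii) For every converse procedure, there is an instance satisfying the conclusion of (b) on which the procedure lists no bound above $\epsilon^C$.

(iii) For every computable function $G$ of the instance and either noise model, some instance satisfying the conclusion of (a) has the following property. Every architecture within budget $C\alpha$ with at most $G(f,\alpha,\epsilon)$ subclaims has $P_{\rm opt}\ge\epsilon^{1+1/C}$.

*Proof.* An algorithm as in (i) would decide halting. Since $\epsilon^C<\epsilon^{1+1/C}$, approximating $P^*$ would give such an algorithm.

If (ii) failed, the procedure would list a bound above $\epsilon^C$ exactly when $\mathsf M$ does not halt. Non-halting would then be recursively enumerable.

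If (iii) failed, we could decide halting by computing $P_{\rm opt}$ for the finitely many architectures in question. ∎

Part (ii) applies, for example, to a search through all proofs in a sound, recursively axiomatized theory.

## V. Few Calls Force a Finite Action

Fix $\mathsf M$, together with the test and the number $\lambda$ from Theorem A. For an integer $\Lambda\ge1$, put

$$\gamma=\frac{\lambda}{4|B_r|},\qquad R=r\lceil\Lambda/\gamma\rceil.\tag{1}$$

**Definition 1.** A map $\psi$ from $B_{2R}$ to any set is *valid* if both of the following hold.

(V1) For all $g,g',h\in B_R$, the equality $\psi(g)=\psi(g')$ implies $\psi(gh)=\psi(g'h)$.

(V2) For all $g\in B_R$, the set $\{h\in B_r:\psi(gh)=\psi(g)\}$ belongs to $\mathcal A$.

Validity depends only on which values of $\psi$ coincide. If every point of an action passes, then $g\mapsto v\cdot g$ is valid for every point $v$.

**Lemma 2.** Suppose $\mathsf M$ does not halt. Let $\Sigma$ be a set, and let $y_1,\dots,y_m:B_{3R}\to\Sigma$. Let $(\psi_u)_{u\in U}$ be a finite family of valid maps into $\Sigma$ whose central values $\psi_u(e)$ are distinct. Suppose that for every $u\in U$ and $w\in B_R$, some $c\in[m]$ satisfies

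$$y_c(wg)=\psi_u(g)\qquad\text{for all }g\in B_{2R}.\tag{2}$$

Then $|U|\le m/\Lambda$.

*Proof.* Assume $m<\Lambda|U|$. We build a finite action in which fewer than a fraction $\lambda$ of the points fail.

*Step 1 (a scale with little growth).* For $0\le j\le R$, let $\mathcal P_j$ be the set of maps

$$B_j\ni z\longmapsto\psi_u(gz),\qquad u\in U,\ g\in B_j.$$

Then $|\mathcal P_0|=|U|$. Applying (2) with $w=g^{-1}$ shows that each member of $\mathcal P_j$ is the restriction of some $y_c$. Hence $|\mathcal P_j|\le m$.

Since $(1+\gamma)^{R/r}>\Lambda$, some $j\in\{0,r,\dots,R-r\}$ satisfies

$$|\mathcal P_{j+r}|\le(1+\gamma)|\mathcal P_j|.$$

Write $Y=\mathcal P_{j+r}$. Every member of $\mathcal P_j$ extends to a member of $Y$. Call $Q\in Y$ *regular* if its restriction to $B_j$ lies in $\mathcal P_j$ and no other member of $Y$ has that restriction. The number of irregular members is at most

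$$2(|Y|-|\mathcal P_j|)\le2\gamma|\mathcal P_j|.$$

*Step 2 (the action).* For $s\in S$ and regular $Q,Q'$, declare $Q\cdot s=Q'$ if

$$Q'(z)=Q(sz)\quad\text{and}\quad Q(z)=Q'(s^{-1}z)\qquad\text{for all }z\in B_j.$$

Regular members are determined by their restrictions to $B_j$, so this defines a partial injection. Extend it arbitrarily to a permutation of $Y$.

*Step 3 (most points pass).* For each $p\in\mathcal P_j$, fix a pair $(u,g)$ representing it. For $h\in B_r$, define $Q_{p,h}\in Y$ by $Q_{p,h}(z)=\psi_u(ghz)$.

For fixed $h$ the map $p\mapsto Q_{p,h}$ is injective, because $p(z)=Q_{p,h}(h^{-1}z)$. Therefore, for all but $2\gamma|B_r||\mathcal P_j|$ choices of $p$, every $Q_{p,h}$ is regular.

Fix such a $p$. Induction along the reduced word for $h$ gives $Q_{p,e}\cdot h=Q_{p,h}$ for all $h\in B_r$. By (V1), we have $Q_{p,h}=Q_{p,e}$ if and only if $\psi_u(gh)=\psi_u(g)$. By (V2), the point $Q_{p,e}$ passes.

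The fraction of passing points is thus at least

$$\frac{1-2\gamma|B_r|}{1+\gamma}=\frac{1-\lambda/2}{1+\gamma}>1-\lambda,$$

contrary to Theorem A. ∎

## VI. The Verifier

### A. Parameters

Take $\Lambda=1024C^3$, define $R$ by (1), and put

$$b=|B_{3R}|,\qquad L=8C,\qquad t=32C^3b^2.$$

Choose a positive integer $D$ such that

$$(2t^2+tb^2)\,2^{-D/2}\le\tfrac14.\tag{3}$$

Finally choose a large integer $k$, and set

$$\epsilon=k^{-3},\qquad\alpha=L/k.$$

None of $R,b,L,t,D$ depends on $k$. Each use of "for large $k$" below imposes an explicit inequality in $k$ and the earlier parameters. A suitable $k$ can therefore be computed from $\mathsf M$ and $C$.

### B. Sharing a parity check

For a map $a:B_{2R}\to\{0,1\}^k$, let $\operatorname{par}(a)$ be the XOR of the $k$ bits of $a(e)$. A *sharing* is a family $(\varphi_w)_{w\in B_R}$ of Boolean functions of $a$ such that

$$\bigoplus_{w\in B_R}\varphi_w(a)=\operatorname{par}(a)\qquad\text{for every valid }a.\tag{4}$$

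There is no condition at invalid $a$. The sharings form a nonempty affine space over $\mathbb F_2$.

Given a sharing, define a verifier with $bk$ input bits by

$$f(z)=\bigoplus_{w\in B_R}\varphi_w\big(g\mapsto z(wg)\big),\qquad z:B_{3R}\to\{0,1\}^k.\tag{5}$$

A call is now an array $c:B_{3R}\times[k]\to[n]$. For each $w\in B_R$ it has a *window with label $w$*, namely the array

$$\tau(g,i)=c(wg,i),\qquad(g,i)\in B_{2R}\times[k].$$

The arrays $\tau(g,\cdot)$ are its *rows*, and $\tau(e,\cdot)$ is its *central row*. Windows from different call–label pairs are counted separately, even if their arrays coincide.

*In words.* A verdict is a sum of shares, one for each window. Suppose the same window, with a valid value, occurs under every label. Then its shares add up to a parity check on its central row.

### C. Choosing the shares

Flipping subclaim $u$ at $x$ changes no verdict if

$$\varphi_w(x_\tau)=\varphi_w(x^u_\tau)\quad\text{for every window }\tau\text{ containing }u,\tag{6}$$

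where $w$ is the label of $\tau$. Say that $u$ is *blocked at $x$* if no sharing satisfies (6). This property depends only on the wiring and on $x$.

A subclaim is *light* if it lies in at most $t$ windows. A window is *thin* if it contains fewer than $\sqrt k$ distinct subclaims.

**Lemma 3.** For large $k$, there is a sharing with the following property. In every architecture, each light subclaim $u$ that lies in no thin window satisfies

$$\mathbb P\{\text{(6) holds at }X\}\ge2^{-t}\,\mathbb P\{u\text{ is not blocked at }X\}-2^{-t-2}.$$

Such a sharing can be found by a finite search.

The proof is in the Appendix. Fix this sharing and define $f$ by (5). This completes the instance $(f,\alpha,\epsilon)$.

## VII. Achievability

*Proof of Theorem 1(a).* Let $V$ be a finite action in which every point passes.

*Step 1 (a base architecture).* Take subclaims $V\times[k]$. For each $v\in V$, make the call $c_v(g,i)=(v\cdot g,i)$. This uses $1/k$ calls per subclaim, and each subclaim lies in at most $b$ calls.

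Let $\tau_v(g,i)=(v\cdot g,i)$ for $g\in B_{2R}$. The window of $c_v$ with label $w$ is $\tau_{v\cdot w}$. Since $v\mapsto v\cdot w$ is a bijection,

$$\bigoplus_{v\in V}f(x_{c_v})=\bigoplus_{v\in V}\ \bigoplus_{w\in B_R}\varphi_w(x_{\tau_v}).\tag{7}$$

Fix a subclaim $u$. At most $b$ of the arrays $\tau_v$ contain it. Consider the event that, within each of these arrays, rows belonging to distinct points of $V$ have distinct values under both $X$ and $X^u$. This event does not depend on $X_u$, and it fails with probability at most $2b^32^{-k}$.

On this event, all the affected window values are valid. Exactly one $\tau_v$ has $u$ in its central row, and $u$ occurs there once. By (4), flipping $u$ changes the sum (7). Hence it changes at least one verdict.

Call the architecture *clean at $u$* if this event holds and none of the following is faulty:

- the verdicts of the calls containing $u$;
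- the links of those calls;
- the reports of their inputs other than $u$.

There are at most $4b^2k$ such items. For large $k$,

$$\mathbb P\{\text{not clean at }u\}\le2b^32^{-k}+4b^2k\epsilon\le1/k.$$

*Step 2 (a product).* Now take subclaims $(V\times[k])^L$, and place a copy of the base architecture on every axis-parallel line. This uses $L/k=\alpha$ calls per subclaim. The $L$ lines through a subclaim $u$ meet only at $u$. The events that they are clean at $u$ are therefore independent.

*Step 3 (erasures).* On a clean line, some call whose verdict depends on $X_u$ receives all its other inputs, and so certifies $u$. The residual is at most

$$k^{-L}\le\epsilon^C.\tag{8}$$

*Step 4 (flips).* Each call evaluates $f$ on the reports it receives. It sends an alarm to its inputs if the result differs from its verdict. Subclaim $u$ reverses its report if alarms arrive from more than half of its lines.

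A clean line sends $u$ an alarm if and only if the report on $u$ is wrong. An error therefore requires at least $L/2$ lines that are not clean. For $k\ge256$, this has probability at most

$$2^Lk^{-L/2}=(4/k)^{4C}\le k^{-3C}=\epsilon^C.\qquad∎$$

## VIII. Converse: A Bound for All Architectures and Decoders

Say that $u$ is *invisible at $x$* if flipping it changes no verdict. This event does not depend on $x_u$. Call $u$ *weak* if it is invisible at $X$ with probability at least $2^{-t-2}$.

### A. Most subclaims are weak

**Proposition 1.** If $\mathsf M$ does not halt, then in every architecture within budget $C\alpha$ at least $(1-1/C)n$ subclaims are weak.

*Proof.* We have $m\le8C^2n/k$. There are at most $mb$ windows, each containing at most $bk$ subclaims. Call two windows, or two rows, *close* if their Diff set has size at most $D$, and *far* otherwise.

*Step 1 (discarding a few subclaims).* The number of subclaims that are not light is at most $mb^2k/t\le n/(4C)$. At most $mb\sqrt k$ subclaims lie in thin windows.

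Call a light subclaim $u$ *exceptional* if it belongs to the Diff set of either

- two close windows that both contain $u$, or
- two close rows of a window that contains $u$.

We count the exceptional subclaims contributed by one window $\tau$. The second case contributes at most $b^2D$.

For the first case, let $\ell$ be the number of light subclaims in $\tau$. If $\ell<2D$, the contribution is below $2D$. Otherwise, every window close to $\tau$ contains at least $\ell/2$ of these light subclaims. Each of them lies in at most $t$ windows, so at most $2t$ windows are close to $\tau$. The contribution is then at most $2tD$.

The subclaims that are exceptional or lie in a thin window therefore number at most

$$mb\big(\sqrt k+(b^2+2t)D\big)\le n/(4C)$$

for large $k$. Call the remaining light subclaims *ordinary*. There are at least $(1-1/(2C))n$ of them.

*Step 2 (the structure of a blocked system).* For a light subclaim $u$, say that a *coincidence* occurs at $x$ if either

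- two far windows $\tau,\tau'$ containing $u$ have $\{x_\tau,x^u_\tau\}\cap\{x_{\tau'},x^u_{\tau'}\}\ne\varnothing$, or
- two far rows of a window containing $u$ have equal values under $x$.

By Lemma 1 and (3), a coincidence has probability at most $1/4$.

Suppose that $u$ is ordinary and that there is no coincidence at $x$. If the pairs $\{x_\tau,x^u_\tau\}$ and $\{x_{\tau'},x^u_{\tau'}\}$ intersect, then $\tau$ and $\tau'$ are close. Since $u$ is not exceptional, it occupies the same positions in both. It follows that $x_\tau=x_{\tau'}$ and $x^u_\tau=x^u_{\tau'}$.

Hence (6) splits into subsystems on disjoint pairs $\{a,a'\}$, each of the form

$$\varphi_w(a)=\varphi_w(a'),\qquad w\in I\subseteq B_R.$$

Such a subsystem is compatible with (4) in each of the following cases. Shares not mentioned are set to zero at $a$ and $a'$.

- Some label $w_0$ is missing from $I$. Set $\varphi_{w_0}=\operatorname{par}$ at both points.
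- One of $a,a'$ is invalid. Set $\varphi_e$ at both points equal to the parity of the other one.
- $\operatorname{par}(a)=\operatorname{par}(a')$. Set $\varphi_e=\operatorname{par}$ at both points.

So if $u$ is also blocked at $x$, some subsystem falls in none of these cases. It supplies a *witness*: a family of windows $(\tau_w)_{w\in B_R}$ containing $u$, one for each label, such that

1. the windows are pairwise close;
2. they have a common valid value under $x$;
3. $u$ lies in the central row of $\tau_e$.

*Step 3 (from witnesses to valid maps).* Let $n'$ be the number of ordinary subclaims that are blocked with probability greater than $1/2$. Each of them is blocked and has no coincidence with probability at least $1/4$. Fix an $x$ at which this happens for at least $n'/4$ of them, and fix one witness for each.

Rows in distant parts of a large network may have equal values by chance, so we add identifying marks. Mark each subclaim independently with probability $1/k$. The *symbol* of a row consists of its value under $x$, together with the identities and positions of its marked subclaims. Each call $c$ then defines a map $y_c$ that sends $g\in B_{3R}$ to the symbol of $c(g,\cdot)$.

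For a subclaim $u$ with a fixed witness, let $H_u$ consist of all subclaims other than $u$ that lie in

- the central row of $\tau_e$, or
- one of the sets $\operatorname{Diff}(\tau_e,\tau_w)$, or
- the Diff set of two close rows of $\tau_e$.

None of these Diff sets contains $u$, because $u$ is not exceptional. For large $k$ we have $|H_u|\le k+(b+b^2)D\le2k$.

Put $u$ in $U$ if $u$ is marked and no member of $H_u$ is marked. This has probability at least $k^{-1}(1-1/k)^{2k}\ge1/(16k)$. Fix a marking with

$$|U|\ge n'/(64k).$$

For $u\in U$, let $\psi_u(g)$ be the symbol of row $g$ of its window $\tau_e$. We check the hypotheses of Lemma 2.

First, $\psi_u(e)$ names $u$ and no other subclaim. The central values are therefore distinct.

Second, two rows of $\tau_e$ with equal values are close, because there is no coincidence. Their Diff set is unmarked, so their symbols are equal. Conversely, equal symbols include equal values. Thus $\psi_u$ has the same equalities as the valid value $x_{\tau_e}$, and $\psi_u$ is valid.

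Third, each $\tau_w$ has the same value as $\tau_e$ and differs from it only in unmarked subclaims. Its rows therefore have the same symbols. The call that contains $\tau_w$ satisfies (2).

Lemma 2 now gives

$$n'\le64k|U|\le\frac{64km}{\Lambda}\le\frac{n}{2C}.$$

At least $(1-1/C)n$ subclaims are thus ordinary and blocked with probability at most $1/2$. By Lemma 3, each is invisible with probability at least $2^{-t-1}-2^{-t-2}=2^{-t-2}$. ∎

### B. From invisibility to error

*Proof of Theorem 1(b).* Let $u$ be weak, and give the decoder every bit of $X$ except $X_u$. When $u$ is invisible, the only remaining information about this fair bit is its own report. The conditional error is then at least $\epsilon/2$ in the erasure model and at least $\epsilon$ in the flip model.

By Proposition 1, at least half of the subclaims are weak. For large $k$,

$$P_{\rm opt}\ge2^{-t-4}\epsilon\ge\epsilon^{1+1/C}.\qquad∎$$

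*Proof of Theorem 1(c).* The bounds above on the number of light subclaims and on coincidences do not use non-halting. In particular, at least $3n/4-n/(4C)\ge n/2$ subclaims are both light and tree-like.

Let $u$ be one of them. Its windows have no repeated entries, so none is thin. Two different windows of one call containing $u$ differ at every position. Windows of different calls containing $u$ share only $u$. For large $k$, all windows containing $u$ are therefore pairwise far.

Without a coincidence, each subsystem of (6) has a single label. It is compatible with (4) because $|B_R|\ge2$. So $u$ is blocked with probability at most $1/4$, and it is weak by Lemma 3. The argument for (b) now applies. ∎

## IX. A Total Gap for Role-Typed Designs

The gap in Theorem 1 is between two small error rates. Roles and bounded degrees, as used in [1], turn it into a gap between success and failure.

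A *role-typed design space* specifies finitely many roles, their proportions, and their erasure probabilities. It lists the permitted verifiers, the role of each input, and whether inputs must be distinct. It also caps the number of inputs of each verifier that one subclaim may occupy. In this section verdicts and links are perfect.

**Theorem 2.** Fix an integer $C\ge2$. There is an algorithm that maps a Turing machine $\mathsf M$ to a design space with two roles and two verifiers such that, in the erasure model:

(a) if $\mathsf M$ halts, some permitted architecture has residual at most $1/C$ after two exchanges of logical forcing;

(b) if $\mathsf M$ does not halt, every permitted architecture has $P_{\rm opt}\ge1/2-2/C$.

*Proof.* Use the verifier $f$ above and put $N=k^6$. *Base* subclaims have erasure probability $\epsilon$. *Goal* subclaims have erasure probability $1$, and there are $C$ goals per base subclaim.

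The first verifier is $f$, applied to base subclaims. The second is the parity of one goal and $N$ distinct base subclaims. A base subclaim may occupy at most $Lb$ inputs of $f$-calls, counted with multiplicity, and at most $CN$ inputs of parity calls. A goal may enter at most one call.

*Part (a).* In the product architecture of Section VII, each subclaim occupies exactly $Lb$ inputs. Take $N$ disjoint copies and divide their subclaims into groups of size $N$. Attach $CN$ goals to each group, each through its own parity call.

By (8), a base subclaim is unresolved after one exchange with probability at most $k^{-L}$. A goal is unresolved after two exchanges with probability at most $Nk^{-L}$. Both bounds are at most $1/C$ for large $k$.

*Part (b).* Let there be $n$ base subclaims. The cap permits at most $Ln/k=\alpha n$ calls to $f$. By Proposition 1, all but $n/C$ base subclaims are weak with respect to these calls.

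The number of goals whose call has at least $N/2$ non-weak base inputs is therefore at most

$$\frac{(n/C)\,CN}{N/2}=2n.$$

This is a fraction $2/C$ of the goals. Consider any other goal $q$. If it has no call, its error probability is $1/2$. Otherwise its call has at least $N/2$ weak inputs.

Let $\mathcal N(u)$ consist of $u$ and all subclaims that share an $f$-call with it. This relation is symmetric, and $|\mathcal N(u)|\le\Delta:=Lb^2k+1$. We can therefore choose greedily at least $N/(2\Delta^2)$ weak inputs of the call whose sets $\mathcal N(u)$ are disjoint.

For the chosen inputs, the events "$u$ is erased and invisible to the $f$-calls" are independent. Each has probability at least $2^{-t-2}k^{-3}$. Since $\Delta=O(k)$, the probability that none occurs is at most

$$\exp\!\big(-2^{-t-3}k^3/\Delta^2\big)\le1/C$$

for large $k$.

When one of these events occurs, take the first such $u$. Flip it together with every goal whose call contains it. This leaves all the chosen events unchanged, so it is a probability-preserving involution. It preserves every report and every verdict, and it flips $q$. Hence every estimator errs on $q$ with probability at least $(1-1/C)/2$.

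Averaging over the subclaims gives

$$P_{\rm opt}\ge\frac{C}{C+1}\Big(1-\frac2C\Big)\frac{1-1/C}{2}\ge\frac12-\frac2C.\qquad∎$$

## X. Outlook

### A. Limitations

These are worst-case results over verifiers. The function $f$ has very large arity and is not designed to be monotone. The value of $\epsilon$ depends on the machine. We prove no hardness for a particular verifier such as AND, or at a noise level fixed in advance.

The results are consistent with the density-evolution theory of [1], which concerns locally tree-like networks. They also leave open the Fano-cut-set question posed there for a fixed random ensemble. Corollary 1 rules out a computable converse that is approximately tight for the optimum over all architectures.

### B. Open problems

Is the optimum computable for monotone verifiers, or for Horn verifiers? Does the single-role problem remain uncomputable at a fixed noise level? What happens when later calls may depend on earlier verdicts?

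## XI. Conclusion

When the verifier is inherited from the task, choosing the wiring is as hard as the halting problem. This remains so if the designer may exceed the budget by any fixed factor, lose any fixed factor in the error exponent, and use unlimited decoding power. The difficulty comes from short cycles, which let nonlinear calls cover for each other. An algorithm with a general optimality guarantee must therefore restrict the instances or the architectures.

## Appendix: Proof of Lemma 3

A *configuration* consists of a subclaim $u$ and at most $t$ labelled windows containing it, none of them thin. Both probabilities in the lemma depend only on the configuration. The case of no windows is trivial.

Every other configuration involves at most $tbk$ subclaims. Up to renaming subclaims, the number of configurations is at most

$$t\cdot tbk\cdot\big(b\,(tbk)^{bk}\big)^t=\exp(O(k\log k)),\tag{9}$$

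where the implied constant depends only on $t$ and $b$.

Fix a configuration, draw a uniformly random sharing $\varphi$, and put

$$p(\varphi)=\mathbb P_X\{\text{(6) holds at }X\}.$$

At any $x$ where $u$ is not blocked, (6) is a consistent system of at most $t$ linear equations on the affine space of sharings. It holds with probability at least $2^{-t}$. Therefore

$$\mathbb E\,p(\varphi)\ge2^{-t}\,\mathbb P\{u\text{ is not blocked at }X\}.$$

The vectors $(\varphi_w(a))_{w\in B_R}$ are independent for different $a$. Changing the vector at $a$ changes $p(\varphi)$ by at most

$$c_a=\sum_\tau\big(\mathbb P\{X_\tau=a\}+\mathbb P\{X^u_\tau=a\}\big).$$

We have $\sum_ac_a\le2t$. Since no window is thin, $c_a\le2t\,2^{-\sqrt k}$ for every $a$. Hence $\sum_ac_a^2\le4t^22^{-\sqrt k}$.

McDiarmid's inequality [16] bounds the probability of a downward deviation $s$ by $\exp(-2s^2/\sum_ac_a^2)$. Thus

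$$\mathbb P\big\{p(\varphi)<\mathbb E\,p(\varphi)-2^{-t-2}\big\}\le\exp\!\big(-2^{\sqrt k-2t-5}/t^2\big).$$

For large $k$, the product of this bound and (9) is below one. Some sharing therefore works for every configuration.

There are finitely many sharings and, up to renaming, finitely many configurations. All the probabilities involved are explicit rationals. Exhaustive search finds a suitable sharing. ∎
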